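# Learning from Incurred Losses: A Criterion for Uniform Convergence and Regret Bounds for Every Dominated Family

Claude

*Autonomous unpublished manuscript*

## CONTENTS

I. Introduction
II. The Generic Problem and Its Mixtures
III. The Sequential Problem
IV. The Decision Rules
V. Final Remarks
References

## I. INTRODUCTION

In the sequential compound decision problem, Nature fixes arbitrary parameters $\theta_1,\theta_2,\dots$ in advance. At step $n$ the decision-maker sees a sample $X_n$ whose density $f_{\theta_n}$ belongs to a family $\mathcal P$. He takes one of two decisions and suffers a random loss. His regret $R_N$ is his expected average loss minus the Bayes risk for the empirical distribution of $\theta_1,\dots,\theta_N$.

Shubert [13] considered a decision-maker who knows neither the family nor the loss function and is told only the loss he incurs. The theorem of [13] asserts that one rule achieves $\limsup R_N\le0$, uniformly in the sequence, for every dominated family and bounded loss. The report leaves open the rate, the convergence of the losses themselves, and the removal of restarts. For infinite parameter sets the assertion itself needs a further hypothesis. Section IV gives an example in which every rule has maximal regret at least $1/2$ for all $N$.

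The related work can be sorted by what the decision-maker learns at each step.

(1) *He learns the parameter or the correct decision.* Van Ryzin [14] treats finite parameter sets with unknown distributions. For i.i.d. data, Yang [15] shows that classification and estimation have the same rate under a richness condition. Sample distributions chosen adversarially from a given family are studied in [4], [5], [12], where the comparison is with a prescribed class of decision functions.

(2) *He learns only the incurred loss.* Blanchard, Hanneke and Jaillet [3] obtain consistency against each fixed measurable decision function, without uniformity. The uniform bounds of [1] and [9] involve the logarithm of the number of competing decision functions. For convex stochastic models, Chen et al. [6] give bounds that match up to polynomial factors, using a fractional covering number.

We work in case (2) and prove the following.

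(A) One rule, using no prior data and requiring only bounded second moments of the losses, has limiting regret at most an explicit number $\alpha$. This holds uniformly in expectation, and almost surely along every sequence. If the densities are uniformly integrable and the losses take finitely many values, no rule has maximal regret below $\alpha$, even if it knows the whole generic problem. **Uniform convergence for all losses is possible if and only if $\mathcal P$ is totally bounded in $L^1$** (Theorem 1).

(B) Let the losses lie in $[0,1]$, and let $\mathcal P$ be **any dominated family**, now known to the decision-maker. Let $\varepsilon_N$ be $N^{-1/2}$ plus the $L^1$ error of estimating the average of $N$ mixtures of $\mathcal P$ from one sample of each, as defined in (2.3). For testing problems, where the two mean losses add to one, the minimax regret equals $\varepsilon_N$ up to logarithmic factors. For general losses it lies between $\varepsilon_N$ and $\varepsilon_N^{2/3}$, up to such factors (Theorem 2). No entropy, smoothness or likelihood-ratio condition is needed, and all constants are absolute. A corollary treats an unknown member of a countable list of families.

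(C) For general losses the exponent $2/3$ cannot be replaced by any number above $4/5$ (Theorem 3). We do not determine the best exponent.

The rule in (A) is the exponential weighting scheme of [1], run on countably many decision functions as in [3]. What is new in (A) is its exact optimality and the resulting criterion. The main step in (B) is to split the prediction error into dyadic time scales and decouple each scale into a nonsequential estimation problem.

## II. THE GENERIC PROBLEM AND ITS MIXTURES

The letters $c,C$ denote positive absolute constants, which may change from line to line.

As in [13], the sample space $(\Xi,\mathfrak X)$ is countably generated. Fix finite partitions $\mathcal B_1,\mathcal B_2,\dots$, each refining the last, which generate $\mathfrak X$.

A *problem* consists of a set $\Theta$, densities $f_\theta$ with respect to a measure $\mu$, and random losses $L(\theta,d)$, $d\in\{1,2\}$, with
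$$K^2=\sup_{\theta,d}\mathbf E L(\theta,d)^2<\infty .$$
We may take $\mu$ to be a probability measure. Different parameters may have the same density. Write $\|\cdot\|$ for the norm of $L^1(\mu)$, and put
$$\langle h,f\rangle=\int hf\,d\mu,\qquad \ell=\mathbf EL,\qquad \Delta(\theta)=\ell(\theta,2)-\ell(\theta,1).$$

For a finitely supported prior $\tau$ and a measurable $s:\Xi\to\{1,2\}$, let
$$r(\tau,s)=\iint \ell(\theta,s(x))f_\theta(x)\,d\mu\,d\tau .$$
Let $\rho(\tau)$ be its minimum over all $s$. Let $\rho_k(\tau)$ be its minimum over those $s$ that are constant on the cells of $\mathcal B_k$. If $\Pi_k$ denotes $\mu$-averaging over these cells, then
$$\rho_k(\tau)-\rho(\tau)=\tfrac12\big(\|v_\tau\|-\|\Pi_kv_\tau\|\big),\qquad v_\tau=\int\Delta(\theta)f_\theta\,d\tau. \tag{2.1}$$
Define
$$\alpha=\lim_{k\to\infty}\ \sup_\tau\,[\rho_k(\tau)-\rho(\tau)]. \tag{2.2}$$

Now let $\mathcal P$ be a set of densities and $\mathcal C$ its convex hull. An *array* is a random vector $(f_1,\dots,f_N)$ with finitely many values in $\mathcal C^N$. Given the array, its samples $X_1,\dots,X_N$ are independent with densities $f_1,\dots,f_N$. Write $X^n=(X_1,\dots,X_n)$ and $\bar f=N^{-1}\sum f_n$, and put
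$$e_N=\sup_{\text{arrays}}\mathbf E\|\bar f-\mathbf E(\bar f\mid X^N)\|,\qquad \varepsilon_N=e_N+N^{-1/2}. \tag{2.3}$$
For a random function $S$ and any $\mathcal G$-measurable $\hat S$, the triangle and Jensen inequalities give
$$\mathbf E\|S-\mathbf E(S\mid\mathcal G)\|\le2\,\mathbf E\|S-\hat S\|. \tag{2.4}$$
Thus $e_N$ is within a factor 2 of the largest Bayes risk for estimating $\bar f$, and it is at most twice the maximal risk of any estimator.

We also need
$$\gamma_N=N^{-1}\sup_{f_1,\dots,f_N\in\mathcal C}\Big\|\Big(\sum f_n^2\Big)^{1/2}\Big\|.$$
Clearly $\gamma_N\ge N^{-1/2}$, and $\gamma_{kN}\le\gamma_N$ for integers $k\ge1$. Appending a fixed density shows that $Ne_N$ and $N\gamma_N$ are nondecreasing.

**Lemma 1.** *We have $e_{kN}\ge ck^{-1/2}e_N$ and $\gamma_N\le C\varepsilon_N$. Moreover, $\varepsilon_n\le C(N/n)^{1/2}\varepsilon_N$ for $n\le N$.*

**Proof.** For independent centered real variables, the Marcinkiewicz–Zygmund inequality and Jensen's inequality give
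$$\mathbf E\Big|\sum Z_j\Big|\ge c\,\mathbf E\Big(\sum Z_j^2\Big)^{1/2}\ge c\Big(\sum(\mathbf E|Z_j|)^2\Big)^{1/2}. \tag{2.5}$$
Concatenate $k$ independent copies of an array. Applying (2.5) at each $x$ to their $k$ estimation errors and integrating proves the first assertion. The last follows from it with $k=\lfloor N/n\rfloor$, by the monotonicity of $Ne_N$.

For the second assertion, fix $f_0,\dots,f_N\in\mathcal C$ and take independent fair signs $\sigma_n$. Consider the array with entries
$$\tfrac12(f_n+f_0)+\tfrac14\sigma_n(f_n-f_0).$$
By Bayes' formula, $|\mathbf E(\sigma_n\mid X_n)|\le1/2$. The variables $\sigma_n-\mathbf E(\sigma_n\mid X_n)$ are therefore independent, centered, and at least $1/2$ in modulus. By (2.5),
$$Ne_N\ge c\Big\|\Big(\sum(f_n-f_0)^2\Big)^{1/2}\Big\|\ge c\Big(\Big\|\Big(\sum f_n^2\Big)^{1/2}\Big\|-\sqrt N\Big).\qquad\blacksquare$$

## III. THE SEQUENTIAL PROBLEM

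Fix $\boldsymbol\theta=(\theta_n)$, and let $\tau_N$ be the empirical distribution of its first $N$ terms. The samples $X_n\sim f_{\theta_n}$ and the loss vectors of the individual steps are all independent. A rule chooses $d_n$, possibly at random, from $X_n$ and its past observations. It then learns the incurred loss $L_n$. Put
$$R_N=N^{-1}\mathbf E\sum_{n\le N}L_n-\rho(\tau_N).$$
Let $h_n(x)$ be the probability of decision 1 minus that of decision 2, given the past and $X_n=x$. Then
$$2NR_N=\Big\|\sum\Delta(\theta_n)f_{\theta_n}\Big\|-\mathbf E\sum\Delta(\theta_n)\langle h_n,f_{\theta_n}\rangle. \tag{3.1}$$

A *problem over $\mathcal P$* has all its densities in $\mathcal P$ and all its losses in $[0,1]$. It is a *testing problem* if $\ell(\theta,1)+\ell(\theta,2)=1$ for all $\theta$. Define
$$V_N(\mathcal P)=\inf_{\text{rules}}\ \sup_{\text{problems over }\mathcal P}\ \sup_{\boldsymbol\theta}R_N,$$
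and define $T_N(\mathcal P)$ likewise with testing problems only. In both definitions the rule may depend on $\mathcal P$ and $N$.

We study these quantities through an auxiliary game. Nature fixes pairs $(y_n,f_n)\in\{-1,1\}\times\mathcal P$ for $n\le N$, and independent samples $X_n\sim f_n$ are drawn. The player chooses $h_n:\Xi\to[-1,1]$ measurably from $(X_i,y_i)_{i<n}$. He pays
$$N^{-1}\Big(\Big\|\sum y_nf_n\Big\|-\mathbf E\sum y_n\langle h_n,f_n\rangle\Big).$$
Let $G_N$ be the minimax value.

The strategies form a product of unit balls of $L^\infty$ spaces, which is convex and weak-star compact. The payment is affine and weak-star continuous in the strategy. Hence an optimal strategy exists, and by the minimax theorem [8], $G_N$ is the supremum of the Bayes values over finitely supported priors on Nature's sequences.

Suppose Nature draws her pairs independently, with means $v_n=\mathbf E(y_nf_n)$. By Jensen's inequality, an optimal strategy satisfies
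$$\Big\|\sum v_n\Big\|-\mathbf E\sum\langle h_n,v_n\rangle\le NG_N. \tag{3.2}$$
In particular, allowing $f_n\in\mathcal C$ does not change the value. The bound (3.2) also holds for sums stopped at a fixed earlier time, since the remaining signs can be taken fair.

**Lemma 2.** $G_N\le C\varepsilon_N\log 2N$.

**Proof.** Minimax duality and tangent sequences are standard tools for such games [12]. We apply the latter separately on each dyadic scale.

Fix a finitely supported prior. Let $g_t=y_tf_t$ and $g(I)=\sum_{t\in I}g_t$. Let $\mathbf E_t$ denote expectation given $\mathcal F_t=\sigma(X_i,y_i:i\le t)$. The strategy $h_t=\operatorname{sign}\mathbf E_{t-1}g_t$ gains $\sum_t\mathbf E\|\mathbf E_{t-1}g_t\|$. So $N$ times the Bayes value is at most
$$\mathbf E\Big\|\sum_t(g_t-\mathbf E_{t-1}g_t)\Big\|. \tag{3.3}$$

First, for any finitely supported prior on sequences of at most $N$ pairs, the sum $S=\sum y_tf_t$ satisfies
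$$\mathbf E\|S-\mathbf E(S\mid\text{all samples and signs})\|\le2Ne_N. \tag{3.4}$$
Indeed, condition on all the signs and on the samples with sign $-1$. The densities with sign $+1$ then form an array, so their sum contributes at most $Ne_N$. The same holds with the signs interchanged.

Let $q=\lceil\log_2N\rceil$, and set $g_t=0$ and $\mathcal F_t=\mathcal F_N$ for $t>N$. With $t_k=2^k\lceil t/2^k\rceil$,
$$g_t-\mathbf E_{t-1}g_t=(\mathbf E_t-\mathbf E_{t-1})g_t+\sum_{k=0}^{q-1}(\mathbf E_{t_{k+1}}-\mathbf E_{t_k})g_t+(g_t-\mathbf E_Ng_t). \tag{3.5}$$
The sum over $t$ of the last terms is bounded by (3.4).

Fix $k<q$. Put $a_j=j2^{k+1}$, $b_j=a_{j-1}+2^k$ and $I_j=(a_{j-1},b_j]$. The terms of index $k$ in (3.5) sum over $t$ to $\sum_jU_j$, where
$$U_j=\mathbf E_{a_j}Z_j,\qquad Z_j=g(I_j)-\mathbf E_{b_j}g(I_j).$$

We use the following case of Hitczenko's inequality [10]. Let integrable real variables $U_j$ be adapted to $\sigma$-fields $\mathcal G_0\subset\mathcal G_1\subset\dots\subset\mathcal G$. Suppose that, given $\mathcal G$, the variables $U_j'$ are independent and $U_j'$ has the law of $U_j$ given $\mathcal G_{j-1}$. Then
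$$\mathbf E\Big|\sum U_j\Big|\le C\,\mathbf E\Big|\sum U_j'\Big|.$$

Given $\mathcal F_N$, draw independent copies of the entire play $(y_t,f_t,X_t)_{t\le N}$, the $j$-th from its conditional law given $\mathcal F_{a_{j-1}}$. Let $U_j',Z_j'$ be the values of $U_j,Z_j$ on the $j$-th copy. Then $\sum U_j'$ is the conditional expectation of $\sum Z_j'$ given $\mathcal F_N$ and, for every $j$, the observations of copy $j$ up to time $a_j$. Applying Hitczenko's inequality at each $x$, and then Jensen's inequality, we get
$$\mathbf E\Big\|\sum U_j\Big\|\le C\,\mathbf E\Big\|\sum Z_j'\Big\|. \tag{3.6}$$

Form one sequence by taking the segment $I_j$ from copy $j$, for every $j$, omitting times beyond $N$. Given $\mathcal F_N$, its pairs have a finitely supported law. Given also these pairs, its samples are independent with the corresponding densities. Since the copies are conditionally independent, $\sum Z_j'$ is exactly the estimation error in (3.4) for this spliced sequence. Hence (3.6) is at most $CNe_N$.

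For the first terms in (3.5), use the same construction with $a_j=j$ and $Z_j=g_j-\mathbf E_{j-1}g_j$. Now $Z_j'=g_j'-\mathbf E(g_j'\mid\mathcal F_N)$, with the $g_j'$ conditionally independent. By symmetrization,
$$\mathbf E\Big\|\sum Z_j'\Big\|\le2\,\mathbf E\Big\|\Big(\sum g_j'^{\,2}\Big)^{1/2}\Big\|\le2N\gamma_N.$$
Thus (3.3) is at most $CN(\gamma_N+(q+1)e_N)$, and Lemma 1 completes the proof. $\blacksquare$

**Lemma 3.** $G_N\ge c\,\varepsilon_N(\log2N)^{-1/2}$.

**Proof.** Against fixed densities and independent fair signs, the player gains nothing on average. So (2.5) gives
$$G_N\ge c\gamma_N\ge cN^{-1/2}.$$
Let $k=4\lceil A\log2N\rceil$, with $A$ a large absolute constant. Put $M=kN$, $e=e_M$ and $\gamma=\gamma_M$. By Lemma 1 it suffices to show $G_N\ge ce$. Since $\gamma\le\gamma_N$, we may assume $\gamma<e/200$.

Take an array of length $M$ whose error in (2.3) is at least $e/2$, and permute it uniformly at random. Let $F_n=\mathbf E(\bar f\mid X^n)$ for the permuted array. This is a function of the original samples and an independent permutation, so (2.4) gives
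$$\mathbf E\|\bar f-F_n\|\ge e/4\qquad\text{for all }n\le M. \tag{3.7}$$
Let $\bar f_I$ be the average over a fixed index set $I$. Given the unordered array, $\bar f_I(x)$ has mean $\bar f(x)$ and variance at most $(|I|M)^{-1}\sum_tf_t(x)^2$. Therefore
$$\mathbf E\|\bar f_I-\bar f\|\le2\gamma\qquad\text{if }|I|\ge M/4. \tag{3.8}$$
Put $m=M/2$. From (2.4), (3.8) and $e_m\le2e$ we get $\mathbf E\|\bar f-F_m\|\le5e$.

We next find a stretch of $N$ samples over which $F_n$ hardly moves. Let $\phi=\mathbf E\bar f$ and $u=\bar f\,1\{\bar f\le2M\phi\}$. At each $x$, the event $\bar f>2M\phi$ has probability at most $1/(2M)$. Take $M$ independent copies of $\bar f$ and consider the events that exactly one of them exceeds $2M\phi$. This gives, pointwise,
$$\mathbf E\max_i\bar f^{(i)}\ge\tfrac M2\,\mathbf E(\bar f-u).$$
The left side has integral at most $M\gamma$, so $\mathbf E\|\bar f-u\|\le2\gamma$. Consequently $\zeta=u-\mathbf E(u\mid X^m)$ satisfies $|\zeta|\le2M\phi$ and $\mathbf E\|\zeta\|\le6e$.

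Let $z$ be either $\zeta^++e\phi$ or $\zeta^-+e\phi$. Then $e\phi\le z\le(2M+2)\phi$ and $a=\mathbf E\|z\|\le7e$. Put $z_j=\mathbf E(z\mid X^{m+jN})$ for $0\le j\le k/4$. Pinsker's inequality on the product of the probability space and $\{\phi>0\}$, together with the martingale property, gives
$$\big(\mathbf E\|z_{j+1}-z_j\|\big)^2\le2a\,\mathbf E\!\int\Big(z_{j+1}\log\frac{z_{j+1}}\phi-z_j\log\frac{z_j}\phi\Big)d\mu .$$
The right sides sum to at most $2a^2\log((2M+2)/e)\le Ce^2\log M$, because $e\ge\gamma\ge M^{-1/2}$. Add the bounds for the two choices of $z$ and take the best $j<k/4$. If $A$ is large enough, then $n=m+jN$ satisfies
$$\mathbf E\|F_{n+N}-F_n\|\le4\gamma+Ce\sqrt{(\log M)/k}\le4\gamma+e/50. \tag{3.9}$$
Note that $n+N\le3M/4$.

Nature now draws the array and $X^n$. At step $i\le N$ she takes an independent fair sign $y_i$. She uses the density $f_{n+i}$ if $y_i=1$, and the density $F_n\in\mathcal C$ otherwise.

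Average over the signs and over the order of $f_{n+1},\dots,f_M$. By Jensen's inequality, (3.7) and (3.8), the norm term of the payment has expectation at least
$$\tfrac12\mathbf E\|\bar f_{(n,M]}-F_n\|\ge\tfrac12(e/4-2\gamma).$$
At step $i$, put $t=n+i$ and show the player all of $X^{t-1}$, which can only help him. His expected gain is at most $\frac12\mathbf E\|\mathbf E(f_t\mid X^{t-1})-F_n\|$. By exchangeability,
$$\mathbf E(f_t\mid X^{t-1})=\mathbf E(\bar f_{[t,M]}\mid X^{t-1}),$$
and by (3.8) this is within $2\gamma$ of $F_{t-1}$ in mean norm. Also $\mathbf E\|F_{t-1}-F_n\|\le\mathbf E\|F_{n+N}-F_n\|$. By (3.9) the gain per step is at most $\frac12(6\gamma+e/50)$. Hence
$$2G_N\ge e/4-8\gamma-e/50\ge e/6.\qquad\blacksquare$$

## IV. THE DECISION RULES

We first recall the standard inequality for exponential weights. Let real numbers $Y_{nj}$ satisfy $\sup_jY_{nj}-\inf_jY_{nj}\le O_n<\infty$. Put $w_j=1/(j(j+1))$ and $\eta_n=n^{-1/2}$, and define probability vectors
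$$W_{nj}\propto w_j\exp\Big(-\eta_n\sum_{t<n}Y_{tj}\Big).$$
Then for every $i$,
$$\sum_{n\le N}\Big(\sum_jW_{nj}Y_{nj}-Y_{ni}\Big)\le\sqrt N\log\frac1{w_i}+\frac18\sum_{n\le N}\eta_nO_n^2. \tag{4.1}$$
To see this, let $\Phi_n(\eta)=-\eta^{-1}\log\sum_jw_j\exp(-\eta\sum_{t\le n}Y_{tj})$. Hoeffding's lemma bounds $\sum_jW_{nj}Y_{nj}$ by $\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)+\eta_nO_n^2/8$. Since $\Phi_n$ is nonincreasing in $\eta$, the differences sum to at most $\Phi_N(\eta_N)\le\sum_nY_{ni}+\sqrt N\log(1/w_i)$.

Let $s_1,s_2,\dots$ list, with repetitions allowed, all decision functions that are constant on the cells of some $\mathcal B_k$.

> **Rule $(*)$.** At step $n$, with probability $p_n=n^{-1/4}$ decide by a fair coin. Otherwise draw $j$ from $(W_{nj})_j$ and decide $s_j(X_n)$. Let $q_n(d)$ be the resulting overall probability of decision $d$, and put
> $$Y_{nj}=L_n\,1\{d_n=s_j(X_n)\}/q_n(d_n).$$

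This rule depends only on the partitions. It uses every observed loss and never restarts. We say that a rule *converges uniformly* if $\limsup_N\sup_{\boldsymbol\theta}R_N\le0$.

**Theorem 1.**

*(a) For every problem as defined in Section II, rule $(*)$ satisfies $\limsup_N\sup_{\boldsymbol\theta}R_N\le\alpha$. For every $\boldsymbol\theta$ it also satisfies*
$$\limsup_N\Big[N^{-1}\sum_{n\le N}L_n-\rho(\tau_N)\Big]\le\alpha\quad\text{almost surely.}$$

*(b) Suppose that the $f_\theta$ are uniformly integrable and that all losses take values in one finite set. Then every rule, even one that depends on the problem, has $\sup_{\boldsymbol\theta}R_N\ge\alpha$ for every $N$.*

*(c) For a dominated family $\{f_\theta:\theta\in\Theta\}$ the following are equivalent:*

- *(i) the family is totally bounded in $L^1(\mu)$;*
- *(ii) rule $(*)$ converges uniformly for every loss with $K<\infty$;*
- *(iii) some rule, possibly depending on the family, converges uniformly for every nonrandom loss with values in $\{0,1\}$.*

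**Proof.** (a) Take $O_n=|L_n|/q_n(d_n)$. Since $q_n(d)\ge p_n/2$, we have $\mathbf EO_n^2\le4K^2n^{1/4}$. Given the past, $Y_{ni}$ has mean $r(\theta_n,s_i)$, and $L_n-\sum_jW_{nj}Y_{nj}$ has mean at most $2Kp_n$. By (4.1),
$$\sum_{n\le N}L_n-Nr(\tau_N,s_i)\le\sqrt N\log\frac1{w_i}+\sum_{n\le N}\Big(2Kp_n+\frac{\eta_nO_n^2}8+\xi_{ni}\Big), \tag{4.2}$$
where the $\xi_{ni}$ are martingale differences with $\mathbf E\xi_{ni}^2\le CK^2n^{1/4}$.

Only finitely many decision functions are constant on the cells of $\mathcal B_k$. Taking expectations, we therefore obtain
$$R_N\le\rho_k(\tau_N)-\rho(\tau_N)+c_kN^{-1/2}+C(K+K^2)N^{-1/4},$$
where $c_k$ depends only on $k$ and the list $(s_j)$. Let $N\to\infty$ and then $k\to\infty$ to get the first claim.

The series $\sum n^{-2}\mathbf E\xi_{ni}^2$ and $\sum n^{-1}\eta_n\mathbf EO_n^2$ converge. By martingale convergence and Kronecker's lemma, the right side of (4.2) is almost surely $o(N)$ for every $i$. The second claim follows by the same passage to the limit.

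(b) The argument uses weak compactness, as in the study of consistent estimates and tests [7], [11]. Choose priors $\tau^k$ with $\rho_k(\tau^k)-\rho(\tau^k)\to\alpha$. Let $\pi_k$ be the joint density of the sample and the loss vector under $\tau^k$, with respect to $\mu$ times counting measure. The $\pi_k$ are uniformly integrable. By the Dunford–Pettis theorem we may pass to a subsequence that converges weakly in $L^1$ to a density $\pi$.

Define $\rho(\pi)$ and $\rho_j(\pi)$ as the corresponding minimal risks under $\pi$. For fixed $j$ and $k\ge j$ we have $\rho_k(\tau^k)\le\rho_j(\tau^k)\to\rho_j(\pi)$. By martingale convergence, $\rho_j(\pi)\downarrow\rho(\pi)$. Thus
$$\limsup_k\rho_k(\tau^k)\le\rho(\pi). \tag{4.3}$$

The products $\pi_k^{\otimes N}$ are uniformly integrable and their integrals converge on rectangles, so they converge weakly to $\pi^{\otimes N}$. Fix a rule and draw the parameters i.i.d. from $\tau^k$. Its expected average loss $\lambda_k$ is the integral of a fixed bounded function against $\pi_k^{\otimes N}$. Hence $\lambda_k$ tends to the expected average loss for i.i.d. data from $\pi$, which is at least $\rho(\pi)$. By concavity, $\mathbf E\rho(\tau_N)\le\rho(\tau^k)$. With (4.3) this gives
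$$\sup_{\boldsymbol\theta}R_N\ge\limsup_k[\lambda_k-\rho(\tau^k)]\ge\alpha.$$

(c) The contractions $\Pi_k$ converge to the identity uniformly on totally bounded sets. So (i) and (2.1) give $\alpha=0$, and (ii) follows from (a). Clearly (ii) implies (iii).

Suppose (i) fails. We use zero-one losses with $\ell(\theta,1)+\ell(\theta,2)=1$, which are specified by $\Delta=\pm1$. Values of $\Delta$ not mentioned are arbitrary.

If the family is uniformly integrable, it contains a weakly convergent sequence $f_{\theta_j}$ whose terms are at mutual distance at least some $\delta>0$. Put $\Delta(\theta_j)=(-1)^j$, and let $\tau$ be uniform on $\{\theta_{2j},\theta_{2j+1}\}$. Then $\|v_\tau\|\ge\delta/2$, while $\Pi_kv_\tau\to0$ as $j\to\infty$ for each $k$. So $\alpha\ge\delta/4$, and (b) excludes (iii).

If the family is not uniformly integrable, there is $\delta>0$ such that sets of arbitrarily small $\mu$-measure have probability at least $2\delta$ under some $f_\theta$. Choose inductively $\theta_n$ and sets $H_n$ with
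$$\int_{H_n}f_{\theta_n}\,d\mu\ge2\delta,\qquad\int_{H_n}f_{\theta_i}\,d\mu\le\delta2^{-n}\quad(i<n).$$
The $\theta_n$ are distinct, and the disjoint sets $A_n=H_n\setminus\bigcup_{j>n}H_j$ satisfy $\int_{A_n}f_{\theta_n}d\mu\ge\delta$.

Let the $\Delta(\theta_n)$ be independent fair signs. For any rule, the last sum in (3.1) then has mean zero. By Jensen's inequality on each $A_n$, the norm in (3.1) has mean at least $N\delta$. Thus $R_N$ has mean at least $\delta/2$ for all $N$. Since $R_N\le1$, Fatou's lemma gives one choice of signs with $\limsup R_N\ge\delta/2$. Again (iii) fails. $\blacksquare$

*Example.* Let $\psi_j$ be the Rademacher functions on $[0,1]$, and use the dyadic partitions. Put $f_{(j,y)}=1+y\psi_j$ and $\Delta(j,y)=y$ for $y=\pm1$, with zero-one loss. All the assumptions of [13] hold, but $\alpha=1/2$ by (2.1), so by (b) no rule converges uniformly. The proof in [13] treats the set of finitely supported priors as compact, which need not be true for infinite $\Theta$.

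We turn to rates, for losses in $[0,1]$. An observed loss $L$ is converted into a random sign $y$ by
$$P(y=1\mid L,d)=\begin{cases}L,&d=2,\\1-L,&d=1.\end{cases} \tag{4.4}$$
The next rule keeps Shubert's division into test steps and active steps, and places one test in each block as in [2].

> **Rule $(**)$.** Fix an integer $1\le b\le N$ and form $n=\lfloor N/b\rfloor$ consecutive blocks of length $b$. In each block choose one test step uniformly at random. There, decide by a fair coin and generate $y$ by (4.4). Feed the resulting pairs $(X,y)$ to an optimal strategy for the game of length $n$. At the other steps of block $j$, take decision 1 with probability $(1+h_j(X))/2$, where $h_j$ is the $j$-th move of that strategy. At the steps left over, decide by a fair coin.

**Theorem 2.** *For every dominated family $\mathcal P$ and every $N\ge2$,*
$$\frac{c\,\varepsilon_N}{\sqrt{\log2N}}\le T_N(\mathcal P)\le C\varepsilon_N\log2N$$
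*and*
$$T_N(\mathcal P)\le V_N(\mathcal P)\le C\min_{1\le b\le N}\Big\{\frac1b+\varepsilon_{\lfloor N/b\rfloor}\log2N\Big\}.$$
*In particular, $V_N(\mathcal P)\le C(\varepsilon_N\log2N)^{2/3}$.*

**Proof.** In a testing problem, (4.4) gives $y_n=1$ with probability $\ell(\theta_n,2)$, whatever the past, the sample and the decision. The signs are therefore independent of each other and of the samples, with means $\Delta(\theta_n)$. Using an optimal strategy of the game at every step, we get $2T_N\le G_N$ from (3.1) and (3.2). Conversely, the game is itself the zero-one testing problem with $\Theta=\{-1,1\}\times\mathcal P$ and $\Delta(y,f)=y$. Hence $2T_N=G_N$, and Lemmas 2 and 3 give the first assertion.

The inequality $T_N\le V_N$ is immediate. Under rule $(**)$, the sign generated at a test step $t$ has mean $\Delta(\theta_t)$ and, given $t$, is independent of $X_t$. So the pairs of sign and density at the test steps are independent, with means
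$$v_j=b^{-1}\sum_{t\text{ in block }j}\Delta(\theta_t)f_{\theta_t}.$$
Multiply (3.2), for the game of length $n$, by $b$. Each test step and each leftover step adds at most 1 to (3.1). Therefore
$$2NR_N\le bnG_n+n+b. \tag{4.5}$$
Since $n/N\le1/b$ and $b/N\le1/n\le\varepsilon_n$, Lemma 2 gives the stated minimum.

By Lemma 1, $\varepsilon_n\le C\sqrt b\,\varepsilon_N$. If $\varepsilon_N\log2N\le1$, take $b=\lceil(\varepsilon_N\log2N)^{-2/3}\rceil$ to get the last assertion. Otherwise it follows from $V_N\le1$. $\blacksquare$

**Corollary.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be dominated families. There is one rule, depending on neither $i$ nor $N$, such that in every testing problem over $\mathcal P_i$,*
$$R_N\le C\varepsilon_N(\mathcal P_i)\log2N+CN^{-1/2}\log2i .$$
*There is a second such rule for which $R_N=O(N^{-2a/3}\log N)$, uniformly over all problems over $\mathcal P_i$ and all sequences, whenever $\varepsilon_n(\mathcal P_i)=O(n^{-a})$ with $0<a\le1/2$.*

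**Proof.** In a game of length $n$, run optimal strategies $h^i$ for all the families on the same observations. Play $\sum_iW_{ti}h_t^i$, with $Y_{ti}=-y_th^i_t(X_t)$. By (4.1), this strategy satisfies (3.2) over $\mathcal P_i$, also for stopped sums, with the bound $nG_n(\mathcal P_i)+C\sqrt n\log2i$.

For the first rule, use this strategy with (4.4) on successive phases of length $2^j$, $j\ge0$. The right side of (3.1) is subadditive over phases. Lemma 1 gives $2^j\varepsilon_{2^j}\le C(2^jN)^{1/2}\varepsilon_N$ for $2^j\le N$, so the bounds of Lemma 2 sum geometrically.

For the second rule, use the strategy within $(**)$ on phases consisting of $4^j$ blocks of length $2^j$. As in (4.5), phase $j$ contributes $O((j+1)8^j4^{-aj})$. Summing over $8^j\le8N$ gives the claim. $\blacksquare$

The difference between the two upper bounds in Theorem 2 cannot be removed altogether.

**Theorem 3.** *Let $N^{-2/5}\le\beta\le1/16$. There is a family $\mathcal P$ on a finite sample space, depending on $N$ and $\beta$, with*
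$$\varepsilon_N\le C\beta^{5/4}\qquad\text{and}\qquad V_N(\mathcal P)\ge\beta/16.$$

**Proof.** Put $a=\sqrt\beta$ and $m=\lceil216N\beta^2\rceil$. A sample consists of a region $A$, $A'$ or $B$, an index $j\le m$, and a sign $z$. Under $\mu$ these are independent, the regions have probabilities $a,a,1-2a$, and $j,z$ are uniform. For $t\in[-1,1]$ and $u\in[-1,1]^m$, let
$$v_{t,u}=\begin{cases}t/2+azu_j&\text{on }A,\\-t/2&\text{on }A',\\\beta zu_j&\text{on }B.\end{cases}$$
These functions have integral zero and modulus at most $3/4$. Let $\mathcal P=\{1+v_{t,u}\}$, which is convex.

The averages of $t$ and $u_j$ along a sequence have the unbiased estimates
$$\hat t=\frac1{Na}\sum_n(1_A-1_{A'})(X_n),\qquad\hat u_j=\frac m{Na^2}\sum_nz_n1\{X_n\in A,\ j_n=j\}.$$
Their variances are at most $2/(Na)$ and $2m/(Na^3)\le C\beta^{1/2}$, respectively. The map $(t,u)\mapsto v_{t,u}$ is linear, with
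$$\|v_{t,u}\|\le a|t|+2\beta m^{-1}\sum_j|u_j|.$$
By (2.4), $\varepsilon_N\le C(N^{-1/2}+\beta^{5/4})\le C\beta^{5/4}$.

For the lower bound we use Assouad's method. Draw $u$ uniformly from $\{-1,1\}^m$ and put $v=v_{1,u}$. Let $\Theta=\{-1,1\}$ and
$$f_\theta=1+\theta v,\qquad L(\theta,1)=\tfrac12,\qquad L(\theta,2)=\tfrac12(1+\theta).$$
Draw the $\theta_n$ as independent fair signs. The samples then have law $\mu$. Decision 1 reveals nothing, and decision 2 at $x$ returns a Bernoulli loss with mean $(1+v(x))/2$.

A decision at $x$ other than the Bayes decision costs an extra $|v(x)|/2$. By concavity of $\rho$, the maximal regret of a rule is at least its expected average extra cost $\bar R$. We may assume $\bar R\le\beta$. Decision 2 on $A$ costs an extra $1/8$ or more, so it is taken there at most $8N\beta$ times in expectation.

For $|v|,|v'|\le3/4$, the Kullback–Leibler divergence between Bernoulli laws with means $(1+v)/2$ and $(1+v')/2$ is at most $3(v-v')^2$. Compare the law of the observations under $u$ with their law when $u_j$ is reversed. By the chain rule, these divergences, summed over $j$ and averaged over $u$, are at most
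$$12\,(a^2\cdot8N\beta+\beta^2N)=108N\beta^2\le m/2.$$
By Pinsker's inequality, the corresponding total variation distances are at most $1/2$ on average over $u$ and $j$. Hence, at each step, a fresh sample in $B$ receives the wrong decision with probability at least $1/4$. So
$$\bar R\ge(1-2a)\beta/8\ge\beta/16.\qquad\blacksquare$$

## V. FINAL REMARKS

Theorem 2 remains informative where bounds based on covering numbers say nothing. Adjoin $M$ atoms to $[0,1]$. Let the $j$-th distribution have density $(1-p)(1+\psi_j)$ on the interval and mass $p=N^{-1/3}$ on the $j$-th atom. These $M$ distributions are at mutual distance at least 1. Estimate the weights of a mixture by the counts of the atoms divided by $Np$. By orthonormality of the $\psi_j$, the resulting error on the interval is at most $(Np)^{-1/2}$, and ignoring the atoms adds $p$. Thus $\varepsilon_N\le CN^{-1/3}$ and $V_N\le CN^{-2/9}(\log2N)^{2/3}$, however large $M$ is.

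Several questions remain. Theorems 2 and 3 place the best universal exponent for general losses between $2/3$ and $4/5$, and we have not determined it. We do not know whether the logarithmic factors in Theorem 2 are necessary. Finally, rule $(*)$ is explicit, but the strategies behind Theorem 2 come from the minimax theorem. It would be useful to construct them directly from a given estimator of mixtures.
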